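# Minimax Rates for Adaptive Detection of Known Signals with Little or No Training

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gustafsson, Hössjer, and Öberg showed that a detector trained on $n$ pure noise samples learns the optimal score function, and approaches the optimal weak-signal error probability, at the rate $n^{-4/9}$. They assumed three derivatives of the noise density, together with integrability and tail conditions. We remove the need for a training sequence. Our receiver has $n\ge0$ training samples and $L\ge0$ received blocks of length $t$ carrying unknown, equiprobable messages. The signals are bounded and separated, have amplitude $t^{-1/2}$, and $t$ exceeds a fixed constant. With no training, the rate $(Lt)^{-4/9}$ is attained whenever $L=O(t^{7/2})$. If the signals are spread apart at every sampling instant and the bounds defining the noise class are large enough, this threshold is sharp. Under the same conditions, the minimax rate for two signals is, up to constant factors,

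$$\min\Big\{n^{-4/9},\ \max\Big[(Lt)^{-4/9},\ \min\big((Lt^3)^{-4/13},\,(Lt^{7/4})^{-8/23},\,(nLt^2)^{-1/5}\big)\Big]\Big\}.$$

For more than two signals we prove this formula when $L\le t^{47/6}$. The results extend to every integer smoothness $r\ge2$ and every tail exponent $\tau>1$.

**Index Terms**—Adaptive detection, additive noise, blind estimation, minimax rate, score function, training sequence.

## I. INTRODUCTION

A receiver has to decide which of $M$ known signals was sent over a channel with additive i.i.d. noise. For weak signals, the best decision rule is determined by the score $\psi_0=-f'/f$ of the noise density $f$. When $f$ is unknown, the score must be learned.

Gustafsson, Hössjer, and Öberg [1] learn it from a training sequence of $n$ noise samples. Their main result [1, Theorem 4.5 and Corollary 4.6] is that a kernel estimator satisfies

$$E\int(\hat\psi-\psi_0)^2f\,dy=O(n^{-4/9}),\tag{1.1}$$

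and that the excess asymptotic error probability has the same order. Training occupies the channel without conveying information, so they also propose an on-line detector that learns from ordinary traffic. After $L$ blocks of length $t$, it is tuned as though $n+Lt$ noise samples had been observed. No rate is proved for that detector.

In this paper we extend (1.1) to receivers with little or no training, and determine how much the received blocks are worth. For the smoothness and tail conditions of [1], and under the signal conditions of Section II, the conclusions are these.

- Up to order $t^{7/2}$ blocks, a received sample is as good as a training sample, within a constant factor.
- Beyond that point no procedure keeps the rate $(Lt)^{-4/9}$ uniformly over a sufficiently large class. For two signals and no training, the exponent of $L$ changes from $4/9$ to $4/13$, and at $L=t^{47/6}$ it changes to $8/23$.
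- Training and traffic together can give a polynomially better rate than either alone.

Kernel score estimates go back to the theory of adaptive estimation, see Bickel [2], and Cox [3] obtained rates for a penalized estimator. More recently, optimal or nearly optimal rates have been found for sub-Gaussian densities with Lipschitz score [4], for smooth densities bounded below on a compact domain [5], [6], for log-concave densities [7], and for Gaussian smoothings of heavy-tailed densities [8]. All of these papers assume a clean sample. This corresponds to $L=0$, and our contribution concerns $L>0$.

Statistically, the received blocks form a finite mixture with conditionally independent coordinates, a model studied by Hall and Zhou [9]. We borrow from Bonhomme, Jochmans, and Robin [10] the idea of isolating a component by means of weights computed from other coordinates. In such latent-label models, hiding the labels typically leaves unweighted $L^2$ rates unchanged, away from degenerate cases; see the discussion in [11]. The loss in (1.1) behaves differently, because it is sensitive to places where $f$ is small. The gain from combining the two kinds of data contrasts with the two-component Gaussian model of [12], where there is no such gain in rate. We also use minimum-distance estimation over a family of sets, in the spirit of Yatracos [13], and Assouad's lemma [14].

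Section II gives the model and the performance criterion. The detector is constructed in Section III, and the rates are stated and discussed in Section IV. All proofs are in the Appendices.

## II. DETECTION PROBLEM

### A. Model and Assumptions

We observe $n$ training samples with density $f$, and $L$ blocks

$$X_m=\theta s_{k_m}+N_m\in\mathbb R^t,\qquad m=1,\dots,L,\qquad\theta=t^{-1/2},\tag{2.1}$$

where $n+L\ge1$. The signals $s_k=(s_{k1},\dots,s_{kt})$, $k=1,\dots,M$, are known, $M\ge2$, and they absorb the amplitude constant of [1]. The messages $k_m$ are uniform on $\{1,\dots,M\}$ and are not observed. The noise components have density $f$ and law $F$. All messages and noise samples are independent. We write $\nu=Lt$.

Fix an integer $r\ge2$ and numbers $\tau>1$ and $B\ge1$. Let $\mathcal F=\mathcal F(r,\tau,B)$ consist of the positive densities satisfying the following conditions.

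**ia)** $f^{(r-1)}$ is locally absolutely continuous, and $\int\Lambda_f^{2r}f\,dy\le B$, where $\Lambda_f=\max_{1\le l\le r}|f^{(l)}/f|^{1/l}$.

**ib)** $\int_{|y|>x}\psi_0^2f\,dy\le Bx^{-\tau}$ for $x\ge1$.

**ic)** $F([-B,B])\ge3/4$.

For $(r,\tau)=(3,2)$, the first two are the smoothness and tail conditions of [1, Theorem 4.5]. The third holds for any given $f$ once $B$ is large. We do not need the condition on local averages of $f$ that is called ie) in [1].

For the signals, fix $S\ge1\ge d>0$.

**iia)** $|s_{ki}|\le S$ for all $k,i$. For $k\ne k'$, at least $dt$ indices $i$ satisfy $|s_{ki}-s_{k'i}|\ge d$. Also, $t\ge M^2/d$.

**iib)** For every $i$ and $k$ there is a $k'$ with $|s_{ki}-s_{k'i}|\ge d$.

Condition iib) is used only for lower bounds. It excludes instants at which all signals agree, since such an instant supplies a training sample. Both signal families simulated in [1] satisfy iia) and iib) for large $t$.

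Throughout, $c$ and $C$ denote positive constants that depend only on $r,\tau,B,M,S,d$, and on the function $G$ below when it is involved. They do not depend on $n$, $L$, or $t$. We write $a\asymp b$ for $cb\le a\le Cb$.

### B. Asymptotic Error Probability and Efficacy

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(F)$, and put $I(f)=\|\psi_0\|^2$. A function $\psi=\rho'$ defines the detector that minimizes $\sum_i\rho(X_i-\theta s_{ki})$ over $k$. Its efficacy is

$$\mathcal E(\psi)=\langle\psi,\psi_0\rangle^2/\|\psi\|^2,$$

taken to be $0$ if the denominator is $0$ or $\infty$.

Fix $M$ distinct points in a Euclidean space, representing the limiting signal configuration. Let $G(e)$ be the error probability of the nearest-point rule for these points, with equal priors, in white Gaussian noise of variance $1/e$. Put $G(0)=1-1/M$. Our criterion is that of [1]:

$$\Delta(\psi)=G(\mathcal E(\psi))-G(I(f)).$$

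Its meaning comes from [1, Theorem 2.1]. Suppose that the normalized Gram matrices of the signals converge, that $\int\psi f=0$ and $0<\|\psi\|<\infty$, and that $\psi$ has finitely many jumps and a bounded derivative elsewhere. Then $G(\mathcal E(\psi))$ is the weak-signal limit of the error probability, with $\psi$ held fixed.

For signals whose components sum to zero, adding a constant to $\psi$ does not change the detector, so $\psi$ may first be centered. We therefore also consider the efficacy $\mathcal E^\circ$ obtained by replacing $\|\psi\|^2$ with $\operatorname{Var}_F\psi$. By orthogonal projection,

$$\ell^\circ(\psi):=\inf_{c_1,c_2}\|c_1\psi+c_2-\psi_0\|^2=I(f)-\mathcal E^\circ(\psi)\le I(f)-\mathcal E(\psi)\le\|\psi-\psi_0\|^2.\tag{2.2}$$

**Proposition 2.1:** For $f\in\mathcal F$, and with either definition of efficacy,

$$c\,\ell^\circ(\psi)\le\Delta(\psi)\le C\|\psi-\psi_0\|^2.$$

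It is thus enough to prove upper bounds for the loss in (1.1) and lower bounds for $\ell^\circ$.

## III. THE DETECTOR

### A. From Cell Probabilities to a Score

Put

$$\kappa=2(r-1)/\tau .$$

For a bandwidth $0<h\le1$, define cells $A_j=[jh,(j+1)h)$, their probabilities $q_j=F(A_j)$, and the index set $\mathcal J=\{j\in\mathbb Z:|j|\le h^{-1-\kappa}+r\}$.

Suppose that real-valued estimates $\hat q_j$, $j\in\mathcal J$, are given. For $|j|\le h^{-1-\kappa}$, let $P_j$ be the polynomial of degree at most $r-1$ with

$$\int_{A_{j+l}}P_j\,dy=\hat q_{j+l},\qquad l=0,\dots,r-1.$$

It exists and is unique, because a polynomial with zero integral over $r$ cells has $r$ zeros. At points of $A_j$ where $P_j>0$, let $\hat\psi$ be $-P_j'/P_j$ clipped to $[-1/h,1/h]$. Put $\hat\psi=0$ everywhere else. This function has finitely many jumps and a bounded derivative between them.

We measure the error in a cell by

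$$\ell_j=\min\{q_j,\ (\hat q_j-q_j)^2/q_j\}.$$

**Proposition 3.1:** For $f\in\mathcal F$ and any numbers $\hat q_j$,

$$\|\hat\psi-\psi_0\|^2\le C\Big(h^{2r-2}+h^{-2}\sum_{j\in\mathcal J}\ell_j\Big).$$

The relative frequencies of the training sequence give $E\ell_j\le1/n$. We next construct two estimates that use only the blocks. For the rest of this section, assume $L\ge1$, iia), and $f\in\mathcal F$.

### B. Cell Probabilities Without Training

Let $T=\lfloor dt/M^2\rfloor$. Choose disjoint sets of $T$ coordinates each, as follows. First choose a set $J_{kk'}=J_{k'k}$ for each pair $k\ne k'$, on which $|s_{ki}-s_{k'i}|\ge d$. Then choose $J_0,J_1,\dots,J_M$. At most $M^2$ sets are needed, so iia) allows a greedy choice.

The coordinates in $J_0$ are used to estimate the characteristic function $\varphi$ of the noise. Put

$$z_{ki}=e^{\mathrm i\omega\theta s_{ki}},\qquad\bar z=\frac1{MT}\sum_k\sum_{i\in J_0}z_{ki},\qquad\hat\varphi(\omega)=\frac1{LT\bar z}\sum_m\sum_{i\in J_0}e^{\mathrm i\omega X_{mi}}.$$

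Take the largest $\omega$ in the grid $\{2^{-l}/S:l\ge1\}$ for which $|\hat\varphi(\omega)|\ge1/8$. It exists because $\hat\varphi(\omega)\to1$ as $\omega\to0$. With this frequency, define

$$Z_m^{kk'}=\frac1T\sum_{i\in J_{kk'}}\operatorname{Re}\frac{e^{\mathrm i\omega X_{mi}}/\hat\varphi(\omega)-z_{k'i}}{z_{ki}-z_{k'i}},$$

$$w_{mk}=\prod_{k'\ne k}Z_m^{kk'}\quad(k<M),\qquad w_{mM}=1-\sum_{k<M}w_{mk}.$$

The weight $w_{mk}$ may be negative. It would be unbiased for $1\{k_m=k\}$ if $\varphi$ were known, even though the message cannot be decoded reliably. For a Borel set $A$, put

$$\hat F(A)=\frac1{LT}\sum_m\sum_kw_{mk}\sum_{i\in J_k}1\{X_{mi}-\theta s_{ki}\in A\}.\tag{3.1}$$

Its accuracy depends on the mass that incorrect messages move into $A$:

$$Q(A)=\frac1T\sum_k\sum_{k'\ne k}\sum_{i\in J_k}F\big(A+\theta(s_{ki}-s_{k'i})\big),\qquad Q_j=Q(A_j).$$

**Lemma 3.2:** There is an event $\Omega$ with $P(\Omega^c)\le C/\nu$ such that, for every $A$,

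$$E\big[(\hat F(A)-F(A))^21_\Omega\big]\le C\,(F(A)+Q(A))/\nu .$$

**Proposition 3.3:** Let $\hat q_j=\hat F(A_j)$, $\delta=\max(h,\theta)$, and $x\ge1$. Then

$$E\sum_{j\in\mathcal J,\ |j|h\le x}\ell_j\le C\frac{|\mathcal J|}\nu+C\Big(\frac{x\delta^{2r}}{h\nu}\Big)^{1/2},\tag{3.2}$$

$$E\sum_{j\in\mathcal J,\ |j|h>x}\ell_j\le C\frac{|\mathcal J|}\nu+C\Big(\frac{\delta^2x^{1-\tau}}{h\nu}\Big)^{1/2}.\tag{3.3}$$

### C. A Refinement for Two Signals

The estimate (3.1) is poor in a valley of $f$, where $Q(A)$ is much larger than $F(A)$. But a sample that would fall in a valley under one message is strong evidence for the other. For $M=2$ we exploit this through the events

$$E_k(A)=\{X_i-\theta s_{ki}\in A\text{ for some }i\in J_k\}\quad(k=1,2),\qquad E_3(A)=E_1(A)\cap E_2(A).$$

Whichever message was sent, $E_3(A)$ requires a true noise value in $A$.

Fix a set $\mathcal K$ of $K\ge1$ cells. Let $\hat P$ denote relative frequency over the $L$ blocks. For a candidate $\tilde f\in\mathcal F$, whose associated quantities are marked by tildes, put

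$$\Gamma(\tilde f)=\sum_{j\in\mathcal K}\frac{(\hat F(A_j)-\tilde q_j)^2}{\tilde q_j+\tilde Q_j}+\theta^2\max_{A,\ k\le3}\Big(\hat P(E_k(A))^{1/2}-P_{\tilde f}(E_k(A))^{1/2}\Big)^2,$$

where $A$ ranges over the unions of cells in $\mathcal K$. The criterion is continuous on $\mathcal F$ in the $L^1$ topology. From a fixed countable $L^1$-dense subset of $\mathcal F$, select the first $\tilde f$ with $\Gamma(\tilde f)\le\inf_{\mathcal F}\Gamma+1/\nu$. Use its cell probabilities as $\hat q_j$, $j\in\mathcal K$.

**Proposition 3.4:** For $M=2$, these estimates satisfy

$$E\sum_{j\in\mathcal K}\ell_j\le C\big(K/\nu+(\theta K/\nu)^{2/3}\big).$$

## IV. RATES OF CONVERGENCE

### A. Upper and Lower Bounds

With the convention $1/0=\infty$, define

$$h_0=n^{-\frac1{2r+1+\kappa}},\qquad h_1=\nu^{-\frac1{2r+1+\kappa}},\qquad h_2=\Big(\frac{\theta^{2r-\kappa}}\nu\Big)^{\frac1{4r+1}},$$

$$h_3=\Big(\frac{\theta^{1+1/\tau}}\nu\Big)^{\frac1{3r+1+r/\tau}},\qquad h_4=\Big(\frac{\theta^2}{\nu n^{\tau-1}}\Big)^{\frac1{2r+(2r+1)\tau}},$$

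and

$$h_*=\min\{h_0,\max[h_1,\min(h_2,h_3,h_4)]\},\qquad\bar h=\min\{h_0,\max[h_1,\min(h_2,h_4)]\}.$$

Then $0<h_*\le\bar h\le1$.

**Theorem 4.1:** Assume iia).

**(a)** For every $M$ there is an estimator, not depending on $B$, with

$$\sup_{f\in\mathcal F}E\|\hat\psi-\psi_0\|^2\le C\bar h^{\,2r-2}.$$

**(b)** For $M=2$ there is an estimator, depending on $B$, with

$$\sup_{f\in\mathcal F}E\|\hat\psi-\psi_0\|^2\le Ch_*^{2r-2}.$$

**(c)** Assume also iib) and $B\ge B_0$, where $B_0$ depends only on $r,\tau,S,d$. Then, for every $M$ and every estimator,

$$\sup_{f\in\mathcal F}E\|\hat\psi-\psi_0\|^2\ge\sup_{f\in\mathcal F}E\,\ell^\circ(\hat\psi)\ge ch_*^{2r-2}.$$

All three bounds also hold for $\sup_{f\in\mathcal F}E\Delta(\hat\psi)$. In particular, under the assumptions of (c), both minimax risks are of exact order $h_*^{2r-2}$ whenever $M=2$ or $h_3\ge\min(h_2,h_4)$.

*Remark:* The densities used to prove (c) also satisfy Condition ie) of [1], with uniform constants. Restoring that condition would not improve the rates.

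### B. Three Derivatives

**Corollary 4.2:** Let $(r,\tau)=(3,2)$ and assume iia). Let $\mathcal R$ be the minimax risk over $\mathcal F$ for either $\|\hat\psi-\psi_0\|^2$ or $\Delta(\hat\psi)$.

**(a)** If $n=0$ and $L=O(t^{7/2})$, then $\mathcal R=O((Lt)^{-4/9})$.

**(b)** Assume also iib) and $B\ge B_0$. If $n=0$ and $L/t^{7/2}\to\infty$, then $(Lt)^{4/9}\mathcal R\to\infty$.

**(c)** Assume iib) and $B\ge B_0$. If $M=2$ or $L\le t^{47/6}$, then for every $n\ge0$,

$$\mathcal R\asymp\min\Big\{n^{-4/9},\ \max\Big[(Lt)^{-4/9},\ \min\big((Lt^3)^{-4/13},\,(Lt^{7/4})^{-8/23},\,(nLt^2)^{-1/5}\big)\Big]\Big\}.$$

For two signals and no training, part (c) reads as follows.

| Number of blocks | Minimax rate |
|---|---|
| $1\le L\le t^{7/2}$ | $(Lt)^{-4/9}$ |
| $t^{7/2}\le L\le t^{47/6}$ | $(Lt^3)^{-4/13}$ |
| $L\ge t^{47/6}$ | $(Lt^{7/4})^{-8/23}$ |

In the second range, valleys of $f$ are hidden by shifted copies of the neighboring peaks. In the third, the evidence described in Section III-C recovers part of the loss.

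*Example:* Take $M=2$, $t$ fixed, and $n\asymp L^{3/4}$. Training alone gives the rate $L^{-1/3}$, and the blocks alone give $L^{-8/23}$. Together they give $L^{-7/20}$, which is faster than both. The optimal detector uses the training samples in the center of the distribution and the blocks in the tails.

### C. Standard Noise Distributions

For the usual noise models, the restriction on $L$ disappears.

**Proposition 4.3:** Assume iia), $L\ge1$, and $f\in\mathcal F$. Suppose either that $\psi_0$ is bounded, or that $|\psi_0(y)|=O(1+|y|)$ and $f(y)=O(e^{-ay^2})$ for some $a>0$. Then the estimator with $h=h_1$ and $\hat q_j=\hat F(A_j)$, which uses no training, satisfies

$$E\|\hat\psi-\psi_0\|^2\le C_f\,(Lt)^{-(2r-2)/(2r+1+\kappa)},$$

where $C_f$ may depend on $f$ but not on $L$ or $t$.

This covers the Cauchy, Student, logistic, and normal densities and their finite mixtures, which are the examples listed in [1]. A mixture with a nonnormal component has bounded score, and a normal mixture meets the second condition.

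### D. Scope

For $M\ge3$ our bounds leave a gap when $h_*$ is of smaller order than $\bar h$, and we do not determine the rate there. The estimators use $r$ and $\tau$. We make no claim of computational efficiency for the refinement in Section III-C. As in [1], $\Delta$ evaluates the learned score in the weak-signal limit, and it is not the excess error probability at a finite signal length.

## APPENDIX I
## PROOFS FROM SECTIONS II, III-A, AND III-B

We first collect some consequences of $f\in\mathcal F$. Jensen's inequality gives $I(f)\le B$, so ib) holds for all $x>0$.

Let $\omega_*$ be the largest grid frequency not exceeding $1/(2B)$. By ic),

$$|\varphi(\omega_*)|\ge\tfrac34\cos\tfrac12-\tfrac14>\tfrac14.\tag{A1}$$

Since $\omega_*|\varphi(\omega_*)|\le\int|f'|\le I(f)^{1/2}$, we have $I(f)\asymp1$.

For every Borel set $A$,

$$|F(A+u)^{1/2}-F(A)^{1/2}|\le\|\sqrt f(\cdot+u)-\sqrt f\|_{L^2(dy)}\le\tfrac12|u|\,I(f)^{1/2}.\tag{A2}$$

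Put $H=\Lambda_f^{2r}f$. Hölder's inequality, applied to the derivatives of $f^{1/(2r)}$ and $f^{1/2}$, shows that on any bounded interval $U$

$$\sup_Uf\le C\inf_Uf+C\min\Big\{|U|^{2r-1}\int_UH,\ \ |U|\int_U\psi_0^2f\Big\}.\tag{A3}$$

### Proof of Proposition 2.1

Let $\varrho_k(u)\in(0,\infty]$ be the distance from the $k$th point to the boundary of its decision region in direction $u$. In polar coordinates, $1-G(e)$ is the average over $k$ and $u$ of $\Xi(\sqrt e\,\varrho_k(u))$, where $\Xi$ is a chi distribution function. The function $z\Xi'(z)$ is positive, continuous, and bounded on $(0,\infty)$, and $\varrho_k$ is finite on a set of positive measure. Hence $G'$ is continuous and strictly negative on $(0,\infty)$.

Since $I(f)\asymp1$, it follows that $G(e)-G(I(f))\asymp I(f)-e$ for $I(f)/2\le e\le I(f)$. For smaller $e$, both sides are of order one. Now apply (2.2). ∎

### Proof of Proposition 3.1

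The cells with $|j|\le h^{-1-\kappa}$ cover $\{|y|\le h^{-\kappa}/2\}$. By ib), the remaining cells contribute at most $Ch^{\kappa\tau}=Ch^{2r-2}$ to the loss. Where $|\psi_0|>1/h$, we have $(\hat\psi-\psi_0)^2f\le4h^{2r-2}H$, which gives a contribution of the same order.

Now let $y\in A_j$, with $|j|\le h^{-1-\kappa}$ and $|\psi_0(y)|\le1/h$. Put $D=|P_j-f|+h|P_j'-f'|$. We always have $|\hat\psi-\psi_0|\le2/h$. If $D\le f/2$, then $P_j\ge f/2$ and

$$|\hat\psi-\psi_0|\le\frac{|P_j'-f'+\psi_0(P_j-f)|}{P_j}\le\frac{2D}{hf}.$$

Thus in all cases

$$(\hat\psi-\psi_0)^2f\le16h^{-2}\min(f,D^2/f).\tag{A4}$$

Let $U_j=A_j\cup\dots\cup A_{j+r-1}$ and $H_j=\int_{U_j}H$, so that $\sum_jH_j\le rB$.

If $\inf_{U_j}f<h^{2r-1}H_j$, then (A3) gives $\int_{A_j}f\le Ch^{2r}H_j$.

Otherwise, (A3) shows that $f\asymp q_{j+l}/h$ on $U_j$ for $0\le l<r$. Compare $P_j$ with the Taylor polynomial of $f$ of degree $r-1$ at $jh$. Equivalence of norms on the polynomials of that degree, after rescaling by $h$, gives

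$$D\le\frac Ch\sum_{l<r}|\hat q_{j+l}-q_{j+l}|+Ch^{r-1}\int_{U_j}|f^{(r)}|.$$

Also $(\int_{U_j}|f^{(r)}|)^2\le H_jF(U_j)$ by the Cauchy–Schwarz inequality. In both cases, therefore,

$$\int_{A_j}\min(f,D^2/f)\,dy\le Ch^{2r}H_j+C\sum_{l<r}\ell_{j+l}.$$

Sum over $j$ and use (A4). ∎

### Proof of Lemma 3.2

At a fixed grid frequency, $|\bar z|\ge\cos(1/2)$. With $\bar z_k=T^{-1}\sum_{i\in J_0}z_{ki}$,

$$\hat\varphi-\varphi=\frac1{LT\bar z}\sum_m\sum_{i\in J_0}z_{k_mi}\big(e^{\mathrm i\omega N_{mi}}-\varphi\big)+\frac{\varphi}{L\bar z}\sum_m(\bar z_{k_m}-\bar z).$$

Given the messages, the first sum has independent, bounded, centered terms. The second has independent centered terms bounded by $\theta$. Define

$$\eta=\theta^{-1}\max_{\omega\ge\omega_*}|\hat\varphi(\omega)-\varphi(\omega)|,$$

where the maximum is over a bounded number of grid points. Since $T\asymp\theta^{-2}$, Hoeffding's inequality gives

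$$E\eta^p\le C_pL^{-p/2}\qquad(p\ge1).\tag{A5}$$

Let $\Omega=\{\theta\eta\le1/8\}$. Then $P(\Omega^c)\le C\theta^2/L=C/\nu$. On $\Omega$, the selected frequency is at least $\omega_*$, by (A1). Hence $|z_{ki}-z_{k'i}|\ge c\theta$ for $i\in J_{kk'}$, and $|\varphi/\hat\varphi-1|\le8\theta\eta$.

Condition on the messages and on all coordinates in $J_0$, and write $E_*$ for this conditional expectation. We work on $\Omega$, which is determined by the conditioning. We have

$$E_*Z_m^{kk'}=\frac1T\sum_{i\in J_{kk'}}\operatorname{Re}\frac{z_{k_mi}-z_{k'i}}{z_{ki}-z_{k'i}}+O(\eta).$$

The leading term is bounded. It equals $1$ if $k_m=k$ and $0$ if $k_m=k'$. The conditional variance of $Z_m^{kk'}$ is at most $C/(T\theta^2)\le C$. For $k<M$ the factors of $w_{mk}$ use disjoint coordinates, so

$$|E_*w_{mk}-1\{k_m=k\}|\le C\eta(1+\eta)^M,\qquad E_*w_{mk}^2\le C(1+\eta)^{2M}.\tag{A6}$$

The same bounds follow for $k=M$ by summation.

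Let $Y_{mk}=T^{-1}\sum_{i\in J_k}1\{X_{mi}-\theta s_{ki}\in A\}$, $y_{mk}=E_*Y_{mk}$, and $V=F(A)+Q(A)$. Since $\sum_kw_{mk}=1$ and $y_{mk_m}=F(A)$,

$$\hat F(A)-F(A)=\frac1L\sum_m\sum_kw_{mk}(Y_{mk}-y_{mk})+\frac1L\sum_m\sum_{k\ne k_m}w_{mk}(y_{mk}-F(A)).$$

Conditionally, the blocks are independent, and the $Y_{mk}$ are independent of each other and of the weights. Their variances are at most $V/T$. The first term therefore has conditional second moment at most $C(1+\eta)^{2M}V/(LT)$.

By (A2) and Jensen's inequality, $(y_{mk}-F(A))^2\le C\theta^2V$. Using (A6) for the conditional mean and variance, the second term has conditional second moment at most

$$C(1+\eta)^{2M}\theta^2V(\eta^2+1/L).$$

Take expectations and use (A5). ∎

### Proof of Proposition 3.3

Since $\ell_j\le q_j\le1$, Lemma 3.2 gives

$$E\ell_j\le\min\{q_j,\ C(1+Q_j/q_j)/\nu\}.\tag{A7}$$

Enlarge $A_j$ by $2S\theta$ on each side to an interval $U_j'$ of length at most $C\delta$. By (A3), $Q_j\le Cq_j+Ce_j$, where

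$$e_j=h\min\Big\{\delta^{2r-1}\int_{U_j'}H,\ \ \delta\int_{U_j'}\psi_0^2f\Big\}.$$

Using $\min(a,b)\le\sqrt{ab}$ in (A7), we obtain

$$E\ell_j\le C/\nu+C(e_j/\nu)^{1/2}.$$

Each point lies in at most $C\delta/h$ of the intervals $U_j'$. So ia) and ib) give

$$\sum_je_j\le C\delta^{2r},\qquad\sum_{|j|h>z}e_j\le C\delta^2z^{-\tau}\quad(z\ge1).$$

At most $3x/h$ indices satisfy $|j|h\le x$, and (3.2) follows from the Cauchy–Schwarz inequality. In the same way, the sum of $(e_j/\nu)^{1/2}$ over $z<|j|h\le2z$ is at most $C(\delta^2z^{1-\tau}/(h\nu))^{1/2}$. Summing over $z=x,2x,4x,\dots$ proves (3.3), because $\tau>1$. ∎

## APPENDIX II
## PROOF OF PROPOSITION 3.4

The main step is a deterministic stability bound.

**Lemma II.1:** There is a constant $R_0$ with the following property. Let $f,\tilde f\in\mathcal F$, $\varepsilon^2=\Gamma(f)+\Gamma(\tilde f)$, and $R\ge R_0$. Then

$$\sum_{j\in\mathcal K}\frac{(q_j-\tilde q_j)^2}{q_j+\tilde q_j}\le C\big(R\varepsilon^2+\theta\varepsilon R^{-1/2}\big).$$

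*Proof:* The definition of $\Gamma$ gives

$$\sum_{j\in\mathcal K}\frac{(q_j-\tilde q_j)^2}{q_j+\tilde q_j+Q_j+\tilde Q_j}\le2\varepsilon^2,\qquad|P_f(E_k(A))^{1/2}-P_{\tilde f}(E_k(A))^{1/2}|\le\frac{2\varepsilon}\theta.\tag{A8}$$

Call $j$ a valley cell if $Q_j+\tilde Q_j>R(q_j+\tilde q_j)$. By (A8), the other cells contribute at most $2(R+1)\varepsilon^2$. The valley cells contribute at most $\sum|q_j-\tilde q_j|$. Splitting them by the sign of $q_j-\tilde q_j$, it suffices to prove

$$|F(A)-\tilde F(A)|\le C\theta\varepsilon R^{-1/2}\tag{A9}$$

for every nonempty union $A$ of valley cells.

We suppress the argument $A$, and assume by symmetry that $Q\ge\tilde Q$. Then $F+\tilde F\le2Q/R$. By (A2), $Q\le4F+C\theta^2$. For $R\ge16$ it follows that

$$TQ\le C,\qquad T(F+\tilde F)\le2TQ/R\le C/R.\tag{A10}$$

Put

$$\alpha=1-(1-F)^T,\qquad\mu=\tfrac12\big[P_f(E_1\mid\text{message }2)+P_f(E_2\mid\text{message }1)\big].$$

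Given the message, $E_1$ and $E_2$ are independent. Hence

$$\sigma:=P_f(E_1)+P_f(E_2)=\alpha+\mu,\qquad\pi:=P_f(E_3)=\alpha\mu.$$

Thus $\alpha$ and $\mu$ are the roots of $z^2-\sigma z+\pi$. The same holds with tildes, and evaluating both quadratics at $\tilde\alpha$ gives

$$(\tilde\alpha-\alpha)(\tilde\alpha-\mu)=\tilde\alpha(\tilde\sigma-\sigma)+\pi-\tilde\pi.\tag{A11}$$

The inequalities $1-e^{-\sum p_i}\le1-\prod(1-p_i)\le\sum p_i$, together with (A10), yield

$$\mu\asymp TQ,\qquad\tilde\mu\le C\mu,\qquad\alpha+\tilde\alpha\le C\mu/R.$$

Therefore (A8) gives

$$|\sigma-\tilde\sigma|\le C(\varepsilon/\theta)\sqrt\mu,\qquad|\pi-\tilde\pi|\le C(\varepsilon/\theta)\mu R^{-1/2}.$$

Choose $R_0\ge16$ so large that $\tilde\alpha\le\mu/2$ and $T(F+\tilde F)\le1/2$. Since $\mu\le1$, (A11) implies $|\alpha-\tilde\alpha|\le C(\varepsilon/\theta)R^{-1/2}$. The derivative of $z\mapsto1-(1-z)^T$ is at least $T/2$ on $[0,1/(2T)]$. Since $T\asymp\theta^{-2}$, this proves (A9). ∎

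We now bound $\Gamma(f)$ at the true density. Let $\hat p$ be the frequency, in $L$ trials, of an event of probability $p$. The Kullback–Leibler divergence between the corresponding Bernoulli laws is at least $(\sqrt{\hat p}-\sqrt p)^2$. Chernoff's bound therefore gives

$$P\{L(\sqrt{\hat p}-\sqrt p)^2>u\}\le2e^{-u}.$$

The criterion involves $3\cdot2^K$ events. By a union bound, its second term has expectation at most $C\theta^2K/L=CK/\nu$. Lemma 3.2 bounds the first term on $\Omega$. For the selected $\tilde f$ we have $\varepsilon^2\le2\Gamma(f)+1/\nu$, and so

$$E[\varepsilon^21_\Omega]\le CK/\nu.$$

Considering the cases $\tilde q_j\le2q_j$ and $\tilde q_j>2q_j$ shows that $\ell_j\le3(q_j-\tilde q_j)^2/(q_j+\tilde q_j)$. On $\Omega$, apply Lemma II.1 with $R=R_0\max\{1,(\theta^2\nu/K)^{1/3}\}$. On $\Omega^c$, use $\sum_j\ell_j\le1$. Taking expectations proves the proposition. ∎

## APPENDIX III
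## PROOFS OF THE UPPER BOUNDS

For a given $h$, put

$$x_2=\theta^{-\kappa},\qquad x_3=(\theta h^{-r})^{1/\tau},\qquad x_4=nh^{2r+1}.$$

For $L\ge1$ and $l=2,3,4$, direct substitution shows that

$$h\ge h_l\iff\nu h^{4r+1}\ge\theta^2x_l^{1-\tau},\tag{A12}$$

and likewise with both inequalities reversed.

### Proof of Theorem 4.1(a) and (b)

Take $h=\bar h$ in (a) and $h=h_*$ in (b). By Proposition 3.1, it suffices to find cell estimates with

$$E\sum_{j\in\mathcal J}\ell_j\le Ch^{2r}.$$

If $h=h_0$, use the training frequencies in all cells. The sum is at most $|\mathcal J|/n\le Ch^{2r}$.

Otherwise $L\ge1$ and $h\ge h_1$, so $|\mathcal J|/\nu\le Ch^{2r}$. If $h\ge\theta$, use $\hat F$ in all cells and apply Proposition 3.3 with $x=h^{-\kappa}$. Both square roots equal $(h^{2r-\kappa-1}/\nu)^{1/2}\le h^{2r}$.

It remains to treat $h<\theta$. Let $x=\max(x_2,x_4)$ in (a) and $x=\max(x_2,x_3,x_4)$ in (b). Then $x\ge1$, and (A12) gives

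$$\frac{\theta^2x^{1-\tau}}{h\nu}\le h^{4r}.\tag{A13}$$

For cells with $|j|h>x$, use $\hat F$. By (3.3) and (A13), they contribute at most $Ch^{2r}$. The other cells of $\mathcal J$ number $K\le3x/h$. We treat them according to a term that attains the maximum defining $x$.

1. If $x=x_2$, use $\hat F$. Since $x\theta^{2r}=\theta^2x^{1-\tau}$, the bound follows from (3.2) and (A13).
2. If $x=x_4$, use the training frequencies. They contribute at most $K/n\le3h^{2r}$.
3. If $x=x_3$ in (b), use Section III-C. Now $\theta^2x^{-\tau}=\theta h^r$, so (A13) gives $\theta K/\nu\le3h^{3r}$. Proposition 3.4 gives the bound $Ch^{2r}$.

The statements for $\Delta$ follow from Proposition 2.1. ∎

### Proof of Proposition 4.3

Here constants may depend on $f$. If $\psi_0$ is bounded, then $Q_j\le Cq_j$. By (A7), $E\sum_{\mathcal J}\ell_j\le C|\mathcal J|/\nu\le Ch^{2r}$.

In the second case, $Q_j\le Ce^{C|j|h}q_j$ and $q_j\le Che^{-c(jh)^2}$. With $\lambda=2r/(2r+\kappa)<1$, (A7) gives

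$$E\sum_{\mathcal J}\ell_j\le C\nu^{-\lambda}\sum_jq_j^{1-\lambda}e^{C|j|h}\le C(\nu h)^{-\lambda}=Ch^{2r}.$$

In both cases Proposition 3.1 completes the proof. ∎

## APPENDIX IV
## PROOFS OF THE LOWER BOUND AND OF COROLLARY 4.2

### Proof of Theorem 4.1(c)

Put $h=h_*$. The constants in Steps 1–3 do not depend on $B$ or $M$.

*Step 1: Parameters.* We choose a distance $x$ and a mass $v$.

In **Case A**, $h\le h_1$, take $x=h^{-\kappa}$ and $v=h^{2r}$.

In **Case B**, $h>h_1$, we have $h\le\min(h_2,h_3,h_4)$. The inequalities $h_1<h\le h_2$ imply $(\theta/h)^{2r-\kappa}>1$, so $h<\theta$. Take

$$x=\max(x_2,x_3,x_4),\qquad v=\theta^2x^{-\tau},\qquad\lambda=h^{2r}/v.$$

Each of $x_2,x_3,x_4$ is at most $h^{-\kappa}$, because $h<\theta$, $r\ge2$, and $h\le h_0$, respectively. Hence

$$h^{2r}\le v\le\min(\theta^{2r},\theta h^r),\qquad tv\le\lambda\le1.\tag{A14}$$

In both cases, $1\le x\le h^{-\kappa}$ and $x^{-\tau-2/\kappa}\le v\le x^{-\tau}$. Put $\beta=h^{2r+1}/x$. The definitions and (A12) give

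$$n\beta\le1;\qquad\nu\beta\le1\ \text{ in Case A};\qquad\nu\beta\lambda\le1\ \text{ in Case B}.\tag{A15}$$

*Step 2: The densities.* Let $\gamma$ be the standard logistic density, and put

$$b(y)=\gamma(y)+(v/x)\gamma(y/x).$$

Then $|b'|\le b$ and $\Lambda_b\le C$. Since $e^{-x}\le Cv/x$, we have $b\asymp v/x$ on $W=[x-2S,\,4Sx+2S]$.

In Case A, put $g=1$. Choose $\lfloor x/h\rfloor$ disjoint *test intervals* of length $dh/4$ in $[x,2x]$.

In Case B, introduce the *valleys*

$$x+3S\theta l+[0,d\theta/2],\qquad0\le l<\lfloor x/\theta\rfloor.$$

A shift of absolute size between $d\theta$ and $2S\theta$ takes any point of a valley to a point of $W$ outside all valleys.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ outside $(0,1)$ and $0$ on $[1/4,3/4]$, and such that $\{\chi_0<1/2\}$ is an interval on which $\chi_0$ is convex. Let $\chi$ be a rescaled copy of $\chi_0$ on each valley, and $1$ elsewhere. Put

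$$g=\lambda+(1-\lambda)\chi^{2r}.$$

In the middle half of each valley, choose $\lfloor\theta/h\rfloor$ disjoint test intervals of length $dh/4$.

In both cases let $f_0=bg/Z$, where $Z=\int bg\in[1/2,2]$. There are $K\asymp x/h$ test intervals $V_1,\dots,V_K$, and $f_0\asymp h^{2r}/x$ on them.

Fix a nonzero smooth function with zero integral and support in $(0,1)$. Let $p_l$ be this function with its argument rescaled to $V_l$. For $\xi\in[-1,1]^K$ and a small constant $\zeta>0$, define

$$f_\xi=f_0+\zeta\,\frac{h^{2r}}x\sum_{l=1}^K\xi_lp_l.$$

For small $\zeta$ these are densities with $f_0/2\le f_\xi\le3f_0/2$.

*Step 3: Membership in $\mathcal F$.* In Case B, $g\ge\chi^{2r}$, and for $1\le l\le r$,

$$|g^{(l)}|\le C\theta^{-l}\chi^{2r-l}\le C\theta^{-l}g^{1-l/(2r)}.$$

Thus $\Lambda_g\le C\theta^{-1}g^{-1/(2r)}$ on the valleys, and $\Lambda_g=0$ elsewhere. Leibniz's rule gives $\Lambda_{f_0}\le\Lambda_b+\Lambda_g$. The valleys have $b$-mass at most $Cv$. They therefore contribute at most $Cv\theta^{-2r}\le C$ to the integral in ia), and at most $Cv\theta^{-2}=Cx^{-\tau}$ to the Fisher information.

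In both cases, the test intervals have total mass at most $Ch^{2r}$, and $\Lambda_{f_\xi}\le C/h$ on them. They contribute at most $C$ to ia), and at most $Ch^{2r-2}\le Cx^{-\tau}$ to the Fisher information.

All these intervals lie in $[x,4Sx]$. Elsewhere $\Lambda_{f_\xi}\le C$. Moreover, $f_\xi\le Cb$ and

$$\int_{|y|>z}b\le2e^{-z}+2x^{-\tau}e^{-z/x}\le Cz^{-\tau}.$$

This proves ia)–ic) for all $B\ge B_0$, with a suitable $B_0$.

We also verify the Remark after Theorem 4.1. Condition ie) of [1] asks that the average of $f$ over a short interval be at least a constant times its average over any smaller concentric interval. Since $f_\xi\asymp bg$ and $|b'|\le b$, it suffices to check this for $g$ in Case B. If the larger interval contains a point with $\chi\ge1/2$, the average of $g$ over it is at least $c$, whereas $g\le1$. Otherwise $g$ is convex on that interval, and its centered averages increase with the length.

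*Step 4: Information about one coordinate of $\xi$.* Fix all coordinates except $\xi_l$. Write $f=f_\xi$ and $V=V_l$. Then $F(V)\le C\beta$ and $|\partial_{\xi_l}\log f|\le C\zeta1_V$. A pure noise sample therefore carries Fisher information at most $C\zeta^2\beta$ about $\xi_l$.

In Case A, revealing the messages turns the data into $n+\nu$ noise samples. By (A15), the total information is at most $C\zeta^2$.

In Case B, consider one block $X$. Let $\Pi_k$ be the posterior probability of message $k$, and let $U_k=\#\{i:X_i-\theta s_{ki}\in V\}$. The derivative of the log likelihood of the block is bounded in absolute value by $C\zeta\sum_k\Pi_kU_k$. With $E_k$ denoting expectation under message $k$, the information in the block is at most

$$C\zeta^2\sum_kE[\Pi_k^2U_k^2]\le C\zeta^2\sum_kE_k[\Pi_kU_k^2]\le C\zeta^2\Big((t\beta)^2+\sum_k\sum_iE_k[\Pi_k1\{N_i\in V\}]\Big).\tag{A16}$$

The last step uses $\Pi_k\le1$ and $E_k[U_k(U_k-1)]\le(tF(V))^2$.

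Fix $k$ and $i$, choose $k'$ by iib), and put $u_{i'}=\theta(s_{ki'}-s_{k'i'})$. Under message $k$,

$$\Pi_k\le\min\Big\{1,\ \prod_{i'=1}^t\frac{f(N_{i'})}{f(N_{i'}+u_{i'})}\Big\}.\tag{A17}$$

If $N_i\in V$, then $N_i+u_i$ lies in $W$ but in no valley. The $i$th factor is then at most $C\lambda$.

For another coordinate, suppose that $N_{i'}\notin W$. Then $f=b/Z$ at both $N_{i'}$ and $N_{i'}+u_{i'}$. Since $|b'|\le b$, for $|u|\le2S\theta$ we have

$$\int\frac{b(y)^2}{b(y+u)}\,dy=\int b+\int\frac{(b(y)-b(y+u))^2}{b(y+u)}\,dy\le(1+C\theta^2)\int b.$$

Also $\int b\le Z+Cv$ and $v\le\theta^2$. Hence

$$E\Big[\frac{f(N_{i'})}{f(N_{i'}+u_{i'})}1\{N_{i'}\notin W\}\Big]\le1+C\theta^2.$$

The probability that some $N_{i'}$ with $i'\ne i$ lies in $W$ is at most $Ctv$. On that event use the bound $1$ in (A17), and off it use the product. By independence, $t\theta^2=1$, and (A14),

$$E_k[\Pi_k1\{N_i\in V\}]\le C\beta\big(tv+\lambda(1+C\theta^2)^t\big)\le C\beta\lambda.$$

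Since $t\beta\le tv\le\lambda$, the bound (A16) is at most $C\zeta^2t\beta\lambda$. The total information is thus at most $C\zeta^2(n\beta+\nu\beta\lambda)\le C\zeta^2$ in Case B as well.

These bounds are uniform in $\xi\in[-1,1]^K$. Integrating the derivative of the square root of the likelihood from $\xi_l=-1$ to $\xi_l=1$ bounds the Hellinger distance between the two laws by $C\zeta$. Fix $\zeta$ so that their total variation distance is at most $1/2$.

Let $\xi$ now be uniform on $\{-1,1\}^K$. Assouad's lemma [14, Section 2.7] states that if laws differing in one sign are within total variation distance $1/2$, then every estimator $\hat\xi$ satisfies

$$E\,\mathsf d(\hat\xi,\xi)\ge1/4,\qquad\mathsf d(\hat\xi,\xi)=K^{-1}\#\{l:\hat\xi_l\ne\xi_l\}.\tag{A18}$$

*Step 5: From signs to efficacy.* On $V_l$, let $f_\pm$ and $\psi_\pm$ be the densities and scores for $\xi_l=\pm1$. The function $\log(f_+/f_-)$ vanishes at the ends of $V_l$ and has absolute value at least $c$ somewhere inside. By the Cauchy–Schwarz inequality,

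$$\int_{V_l}(\psi_+-\psi_-)^2dy\ge c/h.$$

Given a function $\check\psi$, let $\hat\xi_l$ be the sign whose score is closer to $\check\psi$ in $L^2(V_l,dy)$. Each wrong sign contributes at least $ch^{2r-1}/x$ to the squared error. Since $K\asymp x/h$,

$$\|\check\psi-\psi_0\|^2\ge ch^{2r-2}\,\mathsf d(\hat\xi,\xi).\tag{A19}$$

It remains to remove the unknown coefficients in the definition of $\ell^\circ$. On $y<0$, the density $f_\xi=b/Z$ and its score do not depend on $\xi$. Let $\langle\cdot,\cdot\rangle_-$ be the inner product restricted to this half-line. There the score is bounded and Lipschitz, vanishes at $0$, and is at most $-c$ at $-1$. The density is at least $\gamma/2$. Hence the Gram matrix of $(\psi_0,1)$ for $\langle\cdot,\cdot\rangle_-$ has eigenvalues of order one.

Given an estimator $\hat\psi$, define $\check\psi=c_1\hat\psi+c_2$ by the equations

$$\langle\check\psi-\psi_0,\psi_0\rangle_-=\langle\check\psi-\psi_0,1\rangle_-=0.$$

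Put $\check\psi=0$ if they are undefined or have no unique solution. This construction does not use $\xi$.

Suppose that $\ell^\circ(\hat\psi)$ is below a sufficiently small constant. Then some affine function of $\hat\psi$ equals $\psi_0+e$, with $\|e\|^2=\ell^\circ(\hat\psi)$. Inserting $(1+a_1)(\psi_0+e)+a_2$ in the two equations gives a linear system for $(a_1,a_2)$. Its matrix is the Gram matrix plus $O(\|e\|)$, and its right-hand side is $O(\|e\|)$. It thus has a unique solution, of size $O(\|e\|)$. In particular $\psi_0+e$ is not constant, so its affine functions are exactly those of $\hat\psi$. It follows that

$$\|\check\psi-\psi_0\|^2\le C\ell^\circ(\hat\psi).$$

By (A19),

$$\ell^\circ(\hat\psi)\ge ch^{2r-2}\,\mathsf d(\hat\xi,\xi).$$

This inequality also holds when $\ell^\circ(\hat\psi)$ exceeds the small constant, since $h\le1$ and $\mathsf d\le1$. Take expectations and use (A18). The bounds for the other two losses follow from (2.2) and Proposition 2.1. ∎

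### Proof of Corollary 4.2

For $(r,\tau)=(3,2)$ we have $\kappa=2$, and $h_0^4,\dots,h_4^4$ are the five rates displayed in part (c), in that order. The inequality $h_2\le h_3$ is equivalent to $L\le t^{47/6}$, so (c) follows from Theorem 4.1. Moreover,

$$(h_2/h_1)^4=(L/t^{7/2})^{16/117},\qquad(h_3/h_1)^4=L^{20/207}t^{-34/207}\ge(L/t^{7/2})^{20/207}.$$

The first identity and Theorem 4.1(a) give part (a). Both relations and Theorem 4.1(c) give part (b). ∎
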